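# Root-n and Efficient Causal Inference with a Categorical Unobserved Confounder, without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden confounder with finitely many values turns observational data into a finite mixture. Saha, Bates and Shah (2026) used this to identify causal effects from three conditionally independent proxies, each of which may act directly on both treatment and outcome. For $d$-dimensional proxies with $b$-smooth densities, they estimated the average treatment effect at the rate $n^{-b/(2b+7d)}$. We show that their identification conditions, together with moment conditions and a regular treatment family, already yield the rate $n^{-1/2}$. This holds in every dimension, and the proxies need not have densities. The bound is non-asymptotic, and it is minimax optimal in both the sample size and the confidence level. A correction step gives Wald intervals and, under overlap conditions, attains the semiparametric efficiency bound. We also replace their rank condition on the outcome model by a necessary and sufficient criterion, which covers infinite-dimensional outcome models, and we give an estimator that is consistent whenever the criterion holds. The method applies equally to multiple conditionally independent treatments.

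## 1 Introduction

When an unrecorded variable drives both a treatment $A$ and an outcome $Y$, regression on the recorded variables does not recover the causal effect. Often the missing variable $U$ is a class label, such as a disease subtype, that leaves traces in several measurements. Proximal causal inference (Miao et al., 2018) exploits such measurements, provided that some are known to have no direct link to the outcome and others none to the treatment.

Saha, Bates and Shah (2026), henceforth SBS, dispense with these exclusions. Their three proxies $Z_1,Z_2,Z_3$ are independent given $U$, and all of them may influence both $A$ and $Y$. Their main theorem (Theorem 3.3) identifies the causal effects under class-specific treatment and outcome models and three rank conditions. Its finite-sample counterpart (Theorem 7.7) further assumes Hölder densities bounded above and below. It bounds the error of the average treatment effect (ATE) by
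$$O\big(\log(1/\delta)\,n^{-b/(2b+7d)}\big)$$
with probability $1-\delta$. For $b=2$ and $d=3$, this rate is $n^{-2/25}$. Two questions arise.

> **Rate.** Must the convergence rate depend on the smoothness and dimension of the proxies, or is an identified effect already estimable at the parametric rate?

> **Precision.** In the latter case, can one estimator attain the smallest possible asymptotic variance without any knowledge of the proxy distributions?

We show that the parametric rate holds and that the optimal variance is attainable. The slow rate comes from estimating the posterior class probabilities, which are ratios of densities. We never estimate them. Each structural parameter solves a linear equation whose coefficients are integrals against the class-specific law of $Z=(Z_1,Z_2,Z_3)$. This law is a product, and each of its factors can be estimated by reweighting one proxy with a function of another. The product of the resulting signed empirical measures estimates the required integrals at the rate $n^{-1/2}$.

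**Contributions.**

1. Theorem 3.2 sharpens the identification theorem of SBS. One rank condition is dropped, and the outcome rank condition is replaced by an exact criterion. The outcome features may be infinite-dimensional, and additive treatment noise may have unknown class-specific laws.
2. Theorem 6.1, our main result, bounds the ATE error by $C\sqrt{\log(1/\delta)/n}$, with no smoothness assumption on the proxies. The constant $C$ is polynomial in a condition number, which the identification and moment conditions make finite. Corollary 6.2 shows that this is the minimax rate over Hölder classes for every $b>0$ and every $d$.
3. Theorem 6.3 gives a finite-sample bound for outcome models in a reproducing kernel Hilbert space. This settles, for such outcome models, the nonparametric estimation problem that SBS leave open.
4. Theorem 7.1 gives asymptotically exact confidence intervals and a semiparametrically efficient estimator.
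5. The four theorems also hold in the multi-treatment setting, for which SBS state no error bound.

**Related work.**

*Causal inference with latent classes.* Wang and Blei (2019) proposed inferring a confounder from multiple treatments, and Sood and Shah (2026) survey the mixture viewpoint. Deaner (2023) identifies effects from triple proxies. Guo et al. (2026) construct influence functions and root-$n$ estimators for functionals of a latent-variable law. They require three measurements that are independent given the latent variable and the remaining observed variables. This generally fails here, because $A$ and $Y$ are common children of all three proxies. We know of no rate for the present model better than that of SBS.

*Mixture learning.* Our spectral step is the method of Anandkumar et al. (2012), applied to kernel embeddings as in Song et al. (2014). Reweighting one view by a function of the others, so as to estimate component moments at the rate $n^{-1/2}$, is due to Bonhomme et al. (2016, 2017). Such weights cannot be applied to $A$ or $Y$, since no proxy is conditionally independent of them. We therefore rebuild the class-specific law of $(A,Z)$ from its factors.

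*Efficiency.* Gassiat et al. (2018) estimate the weights of a three-view mixture efficiently, using histograms that are refined sufficiently slowly. Our target also depends on the component laws and on two latent regressions, and our tuning sequences are explicit. The correction step follows the regularized method of moments of Carrasco and Florens (2000). Most of the work lies in proving that our moments exhaust the information in the model.

**Organization.** Section 2 collects known results. Section 3 presents the multi-proxy model and its identification, and Section 4 the estimator. Section 5 covers multiple treatments. Sections 6 and 7 state the finite-sample and efficiency guarantees, and Section 8 concludes. The appendices contain the remaining proofs.

## 2 Background

We write $\mu f=\int f\,d\mu$, $\mathbb E_n$ for the sample mean, and $\|\cdot\|_2$ for the $L^2$ norm under the true law $P$. Hilbert spaces are separable, and their tensor products carry the Hilbert–Schmidt norm.

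### 2.1 Identifiability of mixtures of product measures

**Theorem 2.1** (Allman et al., 2009)**.** *Let $\pi_1,\dots,\pi_K$ be positive weights with sum one. For each $v=1,2,3$, let $\mathbb P_{v,1},\dots,\mathbb P_{v,K}$ be linearly independent probability measures on $\mathbb R^d$. Then $\sum_u\pi_u\,\mathbb P_{1,u}\otimes\mathbb P_{2,u}\otimes\mathbb P_{3,u}$ determines the $\pi_u$ and $\mathbb P_{v,u}$ up to relabeling of $u$.*

### 2.2 Embeddings of signed measures

A measurable map $\rho$ into $\ell^2$ is *separating* if $\|\rho\|\le2$, its first coordinate is identically $1$, and $\mu\rho=0$ implies $\mu=0$ for every finite signed measure $\mu$. We write $\mathbf 1$ for the first basis vector, so that $\langle\mathbf 1,\rho\rangle\equiv1$.

On Euclidean space, the feature map of a Gaussian kernel of any fixed bandwidth becomes separating once a constant coordinate is prepended (Sriperumbudur et al., 2011). We fix one separating map on each space that occurs and denote them all by $\rho$. They do not change with $n$.

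### 2.3 Semiparametric efficiency

We use three facts from van der Vaart (1998) about paths $(P_\eta)$ that are differentiable in quadratic mean (DQM) at $\eta=0$.

- **(F1)** If the law of $(O,U)$ is DQM with score $\ell$, then the law of $O$ is DQM with score $\mathbb E[\ell\mid O]$ (Lemma 25.34).
- **(F2)** Suppose the path has score $g$, and $\hat T-T=\mathbb E_nI+o_P(n^{-1/2})$ under $P_0$, with $I\in L^2$ centered. If $\eta_n=O(n^{-1/2})$, then $\sqrt n(\hat T-T-\eta_n\mathbb E[Ig])\Rightarrow N(0,\mathbb EI^2)$ under $P_{\eta_n}$ (Lemma 25.14 and Example 6.7).
- **(F3)** Suppose the scores $g$ of a collection of paths form a linear space whose closure contains $\varphi$, and a parameter has derivative $\mathbb E[\varphi g]$ along each path. Then $\mathbb E\varphi^2$ is a lower bound on the asymptotic variance of every regular estimator, and on the local asymptotic minimax quadratic risk of every estimator (Theorems 25.20 and 25.21).

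## 3 Multi-proxy Causal Inference Framework

The confounder $U$ takes values in $\{1,\dots,K\}$, with $K$ known. It is a parent of $Z_1,Z_2,Z_3\in\mathbb R^d$, of $A\in\mathbb R$ and of $Y\in\mathbb R$. Each $Z_v$ is a parent of $A$ and $Y$, and $A$ is a parent of $Y$. We observe $n$ independent copies of $O=(X,Y)$, where $X=(A,Z)$.

The conditional average treatment effect (CATE) is $\tau_u(a,z)=\mathbb E[Y\mid A=a,Z=z,U=u]$. For a fixed treatment level $a_0$, the ATE is
$$\tau=\mathbb E^{do(A=a_0)}[Y]=\mathbb E[\tau_U(a_0,Z)].$$

**Assumption 3.1** (Proxies)**.** The proxies are independent given $U$, and $\pi_u=P(U=u)>0$ for all $u$. For each $v$, the laws $\mathbb P_{v,u}$ of $Z_v$ given $U=u$ are linearly independent.

Let $\mathbb P_u=\bigotimes_v\mathbb P_{v,u}$, $w_u(z)=P(U=u\mid Z=z)$ and $\tilde w_u(x)=P(U=u\mid X=x)$.

**Assumption 3.2** (Treatment model)**.** Given $Z=z$ and $U=u$, the treatment has law $H(\alpha_u^\top\phi(z),\sigma_u^2)$. Here $\phi$ is a known map into $\mathbb R^L$, and $H$ is a known family indexed by mean and variance. The coordinates of $\Phi(Z)=(w_u(Z)\phi(Z))_{u\le K}$ are linearly independent random variables.

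**Assumption 3.3** (Outcome model)**.** We have $\tau_u(x)=\langle\beta_u,\psi(x)\rangle$ for a known map $\psi$ into a Hilbert space $\mathcal H$, with $\mathbb E\|\psi(a_0,Z)\|<\infty$.

In $\mathcal H^K$, define
$$\Psi(X)=(\tilde w_u(X)\psi(X))_u,\qquad q=(\pi_u\mathbb P_u\psi(a_0,\cdot))_u,\qquad \mathcal N=\{\gamma:\langle\gamma,\Psi(X)\rangle=0\text{ a.s.}\}.$$
Then $\tau=\langle q,\beta\rangle$.

**Assumption 3.4** (Outcome rank)**.** $\mathcal H=\mathbb R^M$ and $\mathcal N=\{0\}$.

Assumptions 3.1–3.4 are the hypotheses of Theorem 3.3 of SBS, without the first of their three positive-definiteness conditions.

Estimation needs one more assumption. Put $\theta_u=(\alpha_u,\sigma_u^2)$, and let $\bar{\mathbb P}$ be the product of the marginal laws of $Z_1,Z_2,Z_3$.

**Assumption 3.5** (Regularity of order $p$)**.** The treatment family has densities $e_\vartheta(a\mid z)$ with respect to a $\sigma$-finite measure $\nu$. They are twice continuously differentiable in $\vartheta$ on the ball $\Theta_u$ of some radius $r_0>0$ about each $\theta_u$. We have $A^2,Y\in L^p(P)$. There is $D\in L^p(\bar{\mathbb P})$ such that, for $j=0,1,2$ and $\vartheta\in\bigcup_u\Theta_u$,
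$$1+\|\phi(z)\|^2+\|\psi(a_0,z)\|+\int(1+\|\psi(a,z)\|)\,\|\nabla_\vartheta^je_\vartheta(a\mid z)\|\,\nu(da)\le D(z).$$

This restricts the proxy laws only through moments. They may be discrete, singular or of unbounded support.

### 3.1 A concrete example: Gaussian treatment

**Proposition 3.1.** *Let $H$ be Gaussian, with all $\sigma_u^2>0$, and let $\mathbb EY^4<\infty$. Suppose that, under $\bar{\mathbb P}$, the variable $\|\phi\|$ is sub-Gaussian and $\|\psi(a_0,z)\|^8+\int\|\psi(a,z)\|^8e_{\theta_u}(a\mid z)\,da$ is integrable for each $u$. Then Assumption 3.5 holds with $p=4$.*

This covers the Gaussian example in Section 3.1 of SBS, which lies outside the scope of their error bound. It also covers the hypotheses of that bound, with the Gaussian treatment density used in the proof of their Lemma 7.5. Indeed, densities with values in $[m_0,m_1]$ give $\bar{\mathbb P}\le(m_1/m_0)^3\mathbb P_u$, so their sub-Gaussian conditions transfer to $\bar{\mathbb P}$.

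### 3.2 An exact identification criterion

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold.*

*(a) Up to relabeling, the law of $O$ determines the law of $(U,X)$, and it determines $\beta$ modulo $\mathcal N$. In particular, $\tau$ is identified if $q\perp\mathcal N$.*

*(b) If $q\not\perp\mathcal N$, there are two outcome mechanisms satisfying Assumption 3.3 which, combined with the given law of $(U,X)$, yield the same law of $O$ and different values of $\tau$.*

*(c) Both statements remain true if the known family $H$ is replaced by the model $A=\alpha_U^\top\phi(Z)+\varepsilon_A$, where, given $U=u$, the noise $\varepsilon_A$ is independent of $Z$ and has an unknown centered law.*

The condition $q\perp\mathcal N$ is the classical estimability condition for linear models. Steps 1 and 2 below follow the argument of SBS.

*Proof.* **Step 1.** Theorem 2.1 identifies $\pi_u$ and $\mathbb P_u$, and hence $w_u$. The $w_u(Z)$ are linearly independent: if $\sum_us_uw_u=0$ almost surely, then $\sum_us_u\pi_u\mathbb P_{1,u}=0$, so $s=0$. The equations
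$$\mathbb E[A\mid Z]=\alpha^\top\Phi(Z),\qquad \mathbb E[A^2\mid Z]=\sum_uw_u(Z)\{(\alpha_u^\top\phi(Z))^2+\sigma_u^2\}$$
now determine $\alpha$ and then $\sigma^2$. This gives the law of $(U,X)$.

**Step 2.** Consequently $\Psi$, $q$ and $\mathcal N$ are identified. The equation $\mathbb E[Y\mid X]=\langle\beta,\Psi(X)\rangle$ proves (a).

**Step 3.** Take $\gamma\in\mathcal N$ with $\langle q,\gamma\rangle\ne0$. In the first mechanism, $Y=\langle\gamma_U,\psi(X)\rangle$. In the second, $Y=\langle\gamma_{U'},\psi(X)\rangle$, where $U'$ is drawn from $\tilde w(X)$ independently of $U$ given $X$. In the second mechanism we set $Y=0$ on the null set where $\langle\gamma,\Psi(X)\rangle\ne0$. The two laws of $O$ agree. The first mechanism has $\beta=\gamma$ and the second has $\beta=0$, which proves (b).

**Step 4.** In the model of (c), $w_u$ and $\alpha_u$ are identified as before. Consider two models with the same law of $O$, and let $\Delta_u$ be the difference of their class-$u$ noise characteristic functions. For all $z$ outside a single null set,
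$$\sum_uw_u(z)e^{is\alpha_u^\top\phi(z)}\Delta_u(s)=0\qquad\text{for all }s\in\mathbb R.$$
By linear independence, there are points $z^1,\dots,z^K$ outside this set with $\det[w_u(z^j)]\ne0$. The function $s\mapsto\det[w_u(z^j)e^{is\alpha_u^\top\phi(z^j)}]$ is entire and nonzero at $0$, so its zeros are isolated. Each $\Delta_u$ therefore vanishes on a dense set, and by continuity everywhere. The law of $(U,X)$ is again identified, and Steps 2 and 3 apply. ∎

## 4 Causal estimation with signed empirical measures

Define linear operators by
$$M_vs=\sum_us_u\mathbb P_{v,u}\rho,\qquad B_\sigma s=\sum_u\pi_us_u\mathbb P_u\rho,$$
$$B_\alpha\gamma=\sum_u\pi_u\mathbb P_u[\rho\,\phi^\top]\gamma_u,\qquad B_\beta\gamma=\sum_u\pi_u\mathbb P_u[G_{\theta_u}]\gamma_u,$$
where
$$G_\vartheta(z)=\int\rho(a,z)\otimes\psi(a,z)\,e_\vartheta(a\mid z)\,\nu(da),\qquad \bar G_\vartheta(z)=\int\rho(a,z)\,e_\vartheta(a\mid z)\,\nu(da).$$
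The model implies
$$B_\alpha\alpha=\mathbb E[A\rho(Z)],\qquad B_\sigma\sigma^2=\mathbb E[A^2\rho(Z)]-\sum_u\pi_u\mathbb P_u[(\alpha_u^\top\phi)^2\rho],\tag{1}$$
$$B_\beta\beta=\mathbb E[Y\rho(X)].\tag{2}$$

**Step 1: Spectral weights.** Draw independent standard Gaussian variables $\xi_j$ and put $t(z_3)=\sum_j\xi_j\rho_j(z_3)$. At the sample points, $t$ is a Gaussian vector whose covariance is the Gram matrix. Form
$$\hat\Gamma=\mathbb E_n[\rho(Z_1)\otimes\rho(Z_2)],\qquad\hat\Gamma_t=\mathbb E_n[t(Z_3)\,\rho(Z_1)\otimes\rho(Z_2)].$$
Let $\hat\Gamma^+$ be the pseudo-inverse of the best rank-$K$ approximation of $\hat\Gamma$. Let $\hat R_1,\dots,\hat R_K$ be the spectral projectors of the nonzero eigenvalues of $\hat\Gamma_t\hat\Gamma^+$, taken in increasing order. Put
$$\hat m_{1,u}=\hat R_u^*\mathbf 1,\qquad \hat b_{1,u}=\langle\hat m_{1,u},\rho(Z_1)\rangle.$$
Define $\hat m_{2,u}$ and $\hat b_{2,u}$ by exchanging $Z_1$ and $Z_2$.

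**Step 2: Class-specific laws.** Let $\bar v=2$ if $v=1$, and $\bar v=1$ otherwise. With $\delta_z$ the point mass at $z$, set
$$\hat{\mathbb P}_{v,u}=\frac{\mathbb E_n[\hat b_{\bar v,u}\,\delta_{Z_v}]}{\mathbb E_n\hat b_{\bar v,u}},\qquad\hat{\mathbb P}_u=\bigotimes_{v=1}^3\hat{\mathbb P}_{v,u},\qquad\hat\pi_u=\frac{\mathbb E_n\hat b_{1,u}}{\sum_k\mathbb E_n\hat b_{1,k}}.$$

**Step 3: Treatment model.** Substitute $\hat\pi_u$, $\hat{\mathbb P}_u$ and $\mathbb E_n$ into (1). Solve by least squares, first for $\hat\alpha$ and then for $\hat\sigma^2$.

**Step 4: Outcome model.** Build $\hat B_\beta$ and $\hat q$ from $\hat\pi_u$, $\hat{\mathbb P}_u$ and $\hat\theta_u$. Solve the sample version of (2) for $\hat\beta$ by least squares, and return $\hat\tau=\langle\hat q,\hat\beta\rangle$. If any step is undefined, all outputs are set to $0$.

For high confidence we use the median device of Nemirovsky and Yudin (1983). Split the data into $\lceil4\log(1/\delta)\rceil$ equal blocks, discarding any remainder. Run Steps 1–4 on each block with a fresh $t$, and let $\hat\tau_{\rm med}$ be the median of the results.

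*Remark 4.1.* Each $\hat{\mathbb P}_u$ has at most $n^3$ atoms. Apart from the integrals over the treatment, the procedure consists of linear algebra on Gram matrices of size polynomial in $n$.

## 5 Multi-treatment Causal Inference Framework

In the second model of SBS there are no proxies. Three treatments $A_1,A_2,A_3$ are independent given $U$, and $\mathbb E[Y\mid A=a,U=u]=\langle\beta_u,\psi(a)\rangle$.

To cover this model, put $Z_v=A_v$ and $X=Z$. Replace $\psi(a_0,\cdot)$ by the constant $\psi(a_0)$, and take $G=\rho\otimes\psi$ and $\bar G=\rho$. There is no parameter $\theta$, so Assumption 3.2, the operators $B_\alpha,B_\sigma$ and Step 3 disappear. Assumption 3.5 reduces to $\|\psi\|\in L^p(\bar{\mathbb P})$ and $Y\in L^p(P)$, with $D=1+\|\psi\|+\|\psi(a_0)\|$.

With these conventions, Theorems 3.2(a,b), 6.1, 6.3 and 7.1 hold in the multi-treatment model. Their proofs are the same, with the terms involving $\theta$ deleted.

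## 6 Non-asymptotic guarantees

### 6.1 Error in estimating the parameters and the ATE

Let the *condition number* $\Lambda$ be the largest of
$$2,\quad K,\quad \max_u\pi_u^{-1},\quad r_0^{-1},\quad\|\theta\|,\quad\|\beta\|,\quad\|D\|_{L^2(\bar{\mathbb P})},\quad\|A^2\|_2,\quad\|Y\|_2,$$
and the reciprocals of the smallest singular values of $M_1,M_2,M_3,B_\alpha,B_\sigma,B_\beta$.

For a given $t$, put $t_u=\mathbb P_{3,u}t$ and label the classes so that $t_1\le\dots\le t_K$. Let $\Lambda_t$ be the largest of $\Lambda$, $\|t(Z_3)\|_2$ and the reciprocal of the smallest gap among $0,t_1,\dots,t_K$.

**Theorem 6.1.** *Suppose Assumptions 3.1–3.5 hold with $p=2$. Then $\Lambda<\infty$, and $\Lambda_t<\infty$ for almost every $t$. There is an absolute constant $c$ such that the following hold for all $\delta\in(0,1/2]$.*

*(a) Given $t$, if $n\ge\Lambda_t^c/\delta$, then with probability at least $1-\delta$,*
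$$\|\hat\pi-\pi\|+\|\hat\theta-\theta\|+\|\hat\beta-\beta\|+|\hat\tau-\tau|\le\frac{\Lambda_t^c}{\sqrt{n\delta}}.$$
*The four estimation errors, multiplied by $\sqrt n$, converge jointly to a centered Gaussian law.*

*(b) If $n\ge\Lambda^c\log(1/\delta)$, then with probability at least $1-\delta$,*
$$|\hat\tau_{\rm med}-\tau|\le\Lambda^c\sqrt{\frac{\log(1/\delta)}{n}}.$$

The dimension and roughness of the proxies can affect $\Lambda$, but they do not affect the exponent of $n$.

### 6.2 The minimax rate over Hölder classes

For a direct comparison with SBS, let $H$ be Gaussian and $Z_v\in[0,1]^d$. Let $\phi$ and $\psi$ be continuous and finite-dimensional. Assume that $\psi$ grows at most polynomially in $a$, uniformly in $z$, and has a coordinate equal to $1$. Fix $b,\kappa,m_0,m_1>0$. Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.3 and the following conditions.

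- The proxy densities $f_{v,u}$ lie in a fixed closed Hölder ball of exponent $b$ and take values in $[m_0,m_1]$.
- We have $\pi_u,\sigma_u^2\ge\kappa$ and $\|\theta\|,\|\beta\|,\mathbb EY^2\le1/\kappa$.
- The matrices $(\int f_{v,u}f_{v,k})_{u,k}$, $\mathbb E[\Phi\Phi^\top]$ and $\mathbb E[\Psi\Psi^\top]$ have all eigenvalues at least $\kappa$.

**Corollary 6.2.** *If $\mathcal P$ is nonempty, there is a constant $C_{\mathcal P}$ such that, for $\delta\le1/8$, $n\ge C_{\mathcal P}\log(1/\delta)$ and $\epsilon=\sqrt{\log(1/\delta)/n}$,*
$$\sup_{\mathcal P}P(|\hat\tau_{\rm med}-\tau|>C_{\mathcal P}\,\epsilon)\le\delta\le\inf_{\check\tau}\sup_{\mathcal P}P(|\check\tau-\tau|\ge\epsilon/4),$$
*where the infimum is over all estimators.*

### 6.3 Nonparametric and rank-deficient outcome models

We now drop Assumption 3.4, so $\psi$ may be the feature map of a reproducing kernel. On each block, of size $m$ say, replace least squares in Step 4 by
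$$\hat\beta=\arg\min_{\gamma\in\mathcal H^K}\ \|\hat B_\beta\gamma-\mathbb E_m[Y\rho(X)]\|^2+\|\gamma\|^2/m.$$
Omit $B_\beta$ from the definition of $\Lambda$, and put
$$\omega(\epsilon)=\inf_h\{\|q-B_\beta^*h\|+\epsilon\|h\|\}.$$

**Theorem 6.3.** *Suppose Assumptions 3.1–3.3 and 3.5 hold with $p=2$. There is an absolute constant $c$ such that, for $\delta\le1/2$ and $n\ge\Lambda^c\log(1/\delta)$, with probability at least $1-\delta$,*
$$|\hat\tau_{\rm med}-\tau|\le\Lambda^c\{\epsilon+\omega(\epsilon)\},\qquad\epsilon=\sqrt{\log(1/\delta)/n}.$$
*Moreover, $\omega(\epsilon)\to0$ as $\epsilon\to0$ if and only if $q\perp\mathcal N$. If $q$ lies in the range of $B_\beta^*$, then $\omega(\epsilon)=O(\epsilon)$. When $\dim\mathcal H<\infty$, this range condition is equivalent to $q\perp\mathcal N$.*

Thus the criterion of Theorem 3.2 always gives consistency, and in finite dimension it gives the rate $n^{-1/2}$.

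## 7 Asymptotic efficiency

Fix $t$ with $\Lambda_t<\infty$ and $t(Z_3)\in L^4$. Almost every draw qualifies. The lack of fit of the estimated model is
$$\hat S=\Big(\mathbb E_n[Y\rho(X)]-\hat B_\beta\hat\beta,\ \ \mathbb E_n\rho(X)-\sum_u\hat\pi_u\hat{\mathbb P}_u\bar G_{\hat\theta_u}\Big).$$
We remove from $\hat\tau$ its regression on $\hat S$.

Form $N=\lfloor n^{1/4}\rfloor$ disjoint batches of size $m=\lfloor n/N\rfloor$. Compute $\hat\tau^{(j)}$ and $\hat S^{(j)}$ on batch $j$, always with the same $t$. Put
$$W_j=\sqrt m\,(\hat\tau^{(j)}-\hat\tau,\ \hat S^{(j)}),\qquad\hat\Omega=\frac1N\sum_jW_j\otimes W_j.$$
In terms of the blocks of $\hat\Omega$, define
$$\hat h=(\hat\Omega_{SS}+n^{-1/20})^{-1}\hat\Omega_{S\tau},\qquad\tilde\tau=\hat\tau-\langle\hat h,\hat S\rangle,\qquad\hat V=\frac1N\sum_j\langle(1,-\hat h),W_j\rangle^2.$$

A *submodel* is a DQM path of observed laws through $P$ whose members satisfy Assumptions 3.1–3.5 with $p=2$ and with $\Lambda_t$ bounded. Write $\varepsilon=Y-\beta_U^\top\psi(X)$.

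**Assumption 7.1** (Overlap and regularity)**.**

1. For each $v$, the laws $\mathbb P_{v,u}$ have bounded densities with respect to one another.
2. The family $e_\vartheta$ is DQM at $\theta_u$ with respect to $\nu\otimes\mathbb P_u$, with score $\nabla\log e_{\theta_u}$. Also $\sup_{\vartheta\in\Theta_u}\iint(a^4+\|\psi\|^2)e_\vartheta\,d\nu\,d\mathbb P_u<\infty$.
3. For each $x$, the $K$ laws of $Y$ given $X=x$ and $U=u$ are mutually absolutely continuous. Uniformly in $x$ and $u$, $\mathbb E[|\varepsilon|\mid x,u]$ is bounded away from $0$ and $\mathbb E[\varepsilon^2\mid x,u]$ is bounded.

The first condition follows from the density bounds of SBS, and it is also used by Gassiat et al. (2018). The second holds in the setting of Proposition 3.1. The third holds, for example, with nondegenerate Gaussian outcome noise, although the model does not assume that the noise law is known.

**Theorem 7.1.** *Suppose Assumptions 3.1–3.5 hold with $p=4$.*

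*(a) There is a centered $\varphi^*\in L^2(P)$ such that*
$$\tilde\tau-\tau=\mathbb E_n\varphi^*+o_P(n^{-1/2}),\qquad\hat V\to V^*:=\mathbb E\varphi^{*2}\ \text{ in probability}.$$
*The estimator is regular along every submodel. If $V^*>0$, the Wald interval $\tilde\tau\pm z_{1-\delta/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\delta$.*

*(b) If Assumption 7.1 also holds, then $\varphi^*$ is the efficient influence function. No regular estimator has asymptotic variance below $V^*$, and no estimator has local asymptotic minimax quadratic risk below $V^*$.*

*The same holds with $\tau$ replaced by any CATE value $\beta_u^\top\psi(x)$.*

## 8 Conclusion and Future Directions

In both models of SBS, causal effects can be estimated at the parametric rate even when the proxy laws are arbitrarily rough. Under overlap, they can be estimated with the optimal variance.

Some questions remain. Our estimators use the known family $H$, so Theorem 3.2(c) is an identification result only. We do not claim that the bound of Theorem 6.3 is optimal in infinite dimension. Assumption 7.1 excludes Gaussian proxies with distinct means, for which we obtain the root-$n$ rate and valid intervals but do not prove efficiency. Finally, the exponents in Section 7 were chosen to simplify the proof, and we have not studied the estimators numerically.

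## A Auxiliary Lemmas

**Lemma A.1.** *Suppose $\Lambda<\infty$. Almost surely, $t(Z_3)\in L^4$ and $\Lambda_t<\infty$. With probability at least $15/16$, $\Lambda_t\le32\Lambda^3$.*

*Proof.* Each value $t(z)$ is centered Gaussian with variance at most $4$. By Fubini's theorem, $t(Z_3)\in L^4$ almost surely. By Markov's inequality, $\|t(Z_3)\|_2^2\le128$ with probability at least $31/32$.

Each difference between two of $0,t_1,\dots,t_K$ is centered Gaussian with standard deviation $\|M_3s\|$ for some $s$ with $\|s\|\ge1$. This is at least $1/\Lambda$. The difference is therefore nonzero almost surely, and its modulus is below $1/(32\Lambda^3)$ with probability at most $1/(32\Lambda^2)$. There are at most $K^2\le\Lambda^2$ such differences. ∎

Now fix $t$. Below, $C$ denotes a power $\Lambda_t^c$, with an absolute exponent that may change from line to line.

Call a Hilbert-valued statistic $\hat T$ *tame at $T$* if $\|T\|\le C$ and there is a centered function $I[\hat T]$ of $O$, with $\|I[\hat T]\|_2\le C$, such that for all $\delta\in(0,1)$ and $n\ge C/\delta$,
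$$P\big(\|\hat T-T-\mathbb E_nI[\hat T]\|\le C/(n\delta)\big)\ge1-\delta.\tag{3}$$
Chebyshev's inequality then gives, in the same range of $n$,
$$P\big(\|\hat T-T\|\le C/\sqrt{n\delta}\big)\ge1-\delta.\tag{4}$$

The sample mean of a function with $L^2$ norm at most $C$ is tame. By a union bound, so is a tuple of at most $C$ tame statistics.

We also have a *chain rule*. Suppose a map $f$ and its first two derivatives are bounded by $C$ within distance $1/C$ of $T$. Then $f(\hat T)$ is tame at $f(T)$, with influence function $f'(T)I[\hat T]$. This holds because, by (4), the Taylor remainder is at most $C\|\hat T-T\|^2\le C/(n\delta)$. We nest these rules only an absolute number of times.

**Lemma A.2.** *For $v=1,2$, the vector $\hat m_{v,u}$ is tame at a vector $m_{v,u}$ for which $b_{v,u}=\langle m_{v,u},\rho(Z_v)\rangle$ satisfies $\mathbb E[b_{v,u}\mid U=k]=1\{k=u\}$.*

*Proof.* Let $\Pi=\operatorname{diag}(\pi_u)$ and $\mathsf T=\operatorname{diag}(t_u)$. The population operators are $\Gamma=M_1\Pi M_2^*$ and $\Gamma_t=M_1\Pi\mathsf TM_2^*$, so
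$$\Gamma_t\Gamma^+=M_1\mathsf TM_1^+.$$
The spectral projector for $t_u$ is $R_u=M_1\mathsf e_u\mathsf e_u^\top M_1^+$, where $\mathsf e_u$ is the $u$th basis vector of $\mathbb R^K$. Since $\langle\mathbf 1,M_1\mathsf e_u\rangle=1$, the vector $m_{1,u}=R_u^*\mathbf 1$ equals $(M_1^+)^*\mathsf e_u$. This gives the stated conditional means.

It remains to check the hypothesis of the chain rule. The nonzero singular values of $\Gamma$ lie in $[\Lambda^{-3},4]$. For $(\hat\Gamma,\hat\Gamma_t)$ within $1/C$ of $(\Gamma,\Gamma_t)$, we claim that
$$\hat\Gamma^+=\frac{\hat\Gamma^*}{2\pi i}\oint(\lambda-\hat\Gamma\hat\Gamma^*)^{-1}\frac{d\lambda}{\lambda},\qquad\hat R_u=\frac1{2\pi i}\oint_{|\lambda-t_u|=1/(3\Lambda_t)}(\lambda-\hat\Gamma_t\hat\Gamma^+)^{-1}d\lambda,$$
where the first contour is the circle with diameter $[\Lambda^{-6}/2,17]$.

At the population values, both resolvents have operator norm at most $C$ on their contours. For the first this follows from self-adjointness. The second resolvent equals $M_1(\lambda-\mathsf T)^{-1}M_1^++\lambda^{-1}(\mathrm{Id}-M_1M_1^+)$.

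By the Neumann series, these bounds persist on a ball of radius $1/C$. The number of eigenvalues inside each contour is thus constant on the ball. The first contour encloses the top $K$ eigenvalues of $\hat\Gamma\hat\Gamma^*$. Each small circle encloses one simple eigenvalue of $\hat\Gamma_t\hat\Gamma^+$, which is real by conjugate symmetry. There are no other nonzero eigenvalues, because the rank is at most $K$. This proves the claim.

Differentiating under the integrals bounds the first two derivatives by $C$, so the chain rule applies. The argument for $v=2$ is symmetric. It involves the same eigenvalues $t_u$, so the labels agree. ∎

For a function $F$ of $z$, let $F_{v,u}(z_v)$ be its integral over the other two proxies under their class-$u$ laws. For a function $f$ of $z_v$, put $\bar f=f-\mathbb P_{v,u}f$ and
$$I_{v,u}(f)=\frac1{\pi_u}\Big\{b_{\bar v,u}\,\bar f(Z_v)+\int\big\langle I[\hat m_{\bar v,u}](O),\rho(z_{\bar v})\big\rangle\bar f(z_v)\,dP(z)\Big\}.$$
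The map $I_{v,u}$ is linear, vanishes on constants, and satisfies $\|I_{v,u}(f)\|_2\le C\|f(Z_v)\|_2$.

**Lemma A.3.** *The vector $\hat\pi$ is tame at $\pi$. If $F$ is Hilbert-valued and $\|F\|_{L^2(\bar{\mathbb P})}\le C$, then $\hat{\mathbb P}_uF$ is tame at $\mathbb P_uF$, with*
$$I[\hat{\mathbb P}_uF]=\sum_{v=1}^3I_{v,u}(F_{v,u}).\tag{5}$$
*For $n\ge C/\delta$, the total variation measure satisfies $|\hat{\mathbb P}_u|D\le C$ with probability at least $1-\delta$.*

*Proof.* By Lemma A.2 and the chain rule, $\mathbb E_n\hat b_{v,u}=\langle\hat m_{v,u},\mathbb E_n\rho(Z_v)\rangle$ is tame at $\pi_u\ge1/\Lambda$. Hence $\hat\pi$ is tame.

Consider the V-statistic
$$Q_n=\frac1{n^3}\sum_{i,j,k}\rho(Z_2^{(i)})\otimes\rho(Z_1^{(j)})\otimes\rho(Z_1^{(k)})\otimes F(Z_1^{(i)},Z_2^{(j)},Z_3^{(k)}).$$
Whether or not the indices coincide, the law of $(Z_1^{(i)},Z_2^{(j)},Z_3^{(k)})$ is a mixture of products $\mathbb P_{1,u}\otimes\mathbb P_{2,u'}\otimes\mathbb P_{3,u''}$. It is therefore at most $\Lambda^3\bar{\mathbb P}$, and every summand has $L^2$ norm at most $C$.

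At most $3n^2$ summands have a repeated index, so $Q_n$ is within $C/n$ in $L^2$ of the corresponding U-statistic. In Hoeffding's decomposition of that U-statistic, applied coordinatewise, the terms of order two and three have $L^2$ norm at most $C/n$. By Markov's inequality, $Q_n$ is tame, and its influence function is the Hájek projection.

The numerator of $\hat{\mathbb P}_uF$ is the contraction of $Q_n$ with $\hat m_{2,u}\otimes\hat m_{1,u}\otimes\hat m_{1,u}$. Conditional independence and Lemma A.2 give
$$\mathbb E[b_{\bar v,u}f(Z_v)]=\pi_u\mathbb P_{v,u}f.\tag{6}$$
So the numerator is tame at $\pi_u^3\mathbb P_uF$. The denominator is tame at $\pi_u^3$, and hence the ratio is tame at $\mathbb P_uF$.

To prove (5) we may assume $\mathbb P_uF=0$, since $\hat{\mathbb P}_u$ has total mass one. The denominator then contributes no first-order term. By (6), the Hájek projection contributes $\pi_u^2\sum_vb_{\bar v,u}F_{v,u}(Z_v)$ to the numerator. The three estimated vectors contribute $\pi_u^2\sum_v\int\langle I[\hat m_{\bar v,u}],\rho(z_{\bar v})\rangle F_{v,u}(z_v)\,dP(z)$. Dividing by $\pi_u^3$ gives (5).

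Finally, when $\|\hat m_{v,u}\|\le C$ and $\mathbb E_n\hat b_{v,u}\ge\pi_u/2$, we have
$$|\hat{\mathbb P}_u|D\le Cn^{-3}\sum_{i,j,k}D(Z_1^{(i)},Z_2^{(j)},Z_3^{(k)}).$$
The right side is tame by the argument used for $Q_n$, and (4) completes the proof. ∎

**Lemma A.4.** *If $\hat\theta_u$ is tame at $\theta_u$, then $\hat{\mathbb P}_uG_{\hat\theta_u}$ is tame at $\mathbb P_uG_{\theta_u}$, with influence function*
$$I[\hat{\mathbb P}_uG_{\theta_u}]+\mathbb P_u[\nabla G_{\theta_u}]\,I[\hat\theta_u].$$
*The same holds for $\bar G$.*

*Proof.* Apply Taylor's formula with integral remainder to $e_\vartheta$, and use Assumption 3.5. For $\vartheta\in\Theta_u$,
$$\|G_\vartheta-G_{\theta_u}-\nabla G_{\theta_u}(\vartheta-\theta_u)\|\le D\,\|\vartheta-\theta_u\|^2,\qquad\|G_{\theta_u}\|,\ \|\nabla G_{\theta_u}\|\le2D.$$
Set $\vartheta=\hat\theta_u$ and integrate against $\hat{\mathbb P}_u$. By Lemma A.3 and (4), the remainder is at most $C/(n\delta)$ with probability at least $1-\delta$. The remaining expression, $\hat{\mathbb P}_uG_{\theta_u}+\hat{\mathbb P}_u[\nabla G_{\theta_u}](\hat\theta_u-\theta_u)$, is tame with the stated influence function, by Lemma A.3 and the chain rule. The proof for $\bar G$ is identical. ∎

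## B Omitted Proofs

### Proof of Proposition 3.1

For $j\le2$, the derivative $\nabla^je_\vartheta$ is $e_\vartheta$ times a polynomial in $\phi(z)$ and the treatment residual. Take $r_0\le\min_u\sigma_u^2/4$. For $\vartheta\in\Theta_u$, the means of $e_\vartheta$ and $e_{\theta_u}$ differ by at most $r_0\|\phi(z)\|$, and Gaussian integration gives
$$\int\frac{\|\nabla^je_\vartheta\|^2}{e_{\theta_u}}\,da\le c_1(1+\|\phi\|)^{c_1}\exp(c_1r_0^2\|\phi\|^2)=:R(z)^2,$$
with $c_1$ independent of $r_0$. For small $r_0$, sub-Gaussianity gives $R\in L^8(\bar{\mathbb P})$.

By the Cauchy–Schwarz inequality, the integral in Assumption 3.5 is at most $R\cdot\{\int(1+\|\psi\|)^2e_{\theta_u}\,da\}^{1/2}$. Both factors lie in $L^8(\bar{\mathbb P})$, so the product lies in $L^4(\bar{\mathbb P})$. The other moment conditions are immediate. The same inequality gives the moment bound in Assumption 7.1(2), and quadratic-mean differentiability of Gaussian regression is standard. ∎

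### Proof of Theorem 6.1

**Step 1: The condition number is finite.** We have
$$B_\alpha\gamma=\mathbb E[\rho(Z)\,\gamma^\top\Phi(Z)],\qquad B_\sigma s=\mathbb E\Big[\rho(Z)\sum_us_uw_u(Z)\Big],\qquad B_\beta\gamma=\mathbb E[\rho(X)\langle\gamma,\Psi(X)\rangle].$$
Because $\rho$ is separating, Assumptions 3.1 and 3.2 make $M_v$, $B_\sigma$ and $B_\alpha$ injective, and
$$\ker B_\beta=\mathcal N.\tag{7}$$
Under Assumption 3.4, all these operators are injective on finite-dimensional spaces. So $\Lambda<\infty$, and Lemma A.1 gives $\Lambda_t<\infty$ almost surely.

**Step 2: Part (a).** The least-squares map $(B,y)\mapsto(B^*B)^{-1}B^*y$ satisfies the hypothesis of the chain rule whenever $\|B\|,\|y\|\le C$ and $\sigma_{\min}(B)\ge1/\Lambda$.

Apply Lemma A.3 to $\rho$, $\rho\otimes\phi$, $\rho\otimes\phi\otimes\phi$ and $\psi(a_0,\cdot)$, all of which have norm at most $2D$. By (1), $\hat\alpha$ and then $\hat\sigma^2$ are tame at their true values. So is $\hat q$. By Lemma A.4, $\hat B_\beta$ is tame at $B_\beta$. By (2), $\hat\beta$ is tame at $\beta$, and hence $\hat\tau$ is tame at $\tau$. Now (4) gives the bound, and (3) with the central limit theorem gives the Gaussian limit.

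The same argument shows that the statistic $\hat S$ of Section 7 is tame at $0$.

**Step 3: Part (b).** Each block has size $m\ge n/(12\log(1/\delta))$. Combine Lemma A.1 with part (a) at level $1/16$. Each block estimate is within $\Lambda^{c'}/\sqrt m$ of $\tau$ with probability at least $7/8$, independently across blocks, where $c'$ is absolute. The median can be farther away only if at least half of the blocks fail. By Hoeffding's inequality, this has probability at most
$$\exp\{-2(3/8)^2\cdot4\log(1/\delta)\}\le\delta.\qquad∎$$

### Proof of Corollary 6.2

Give the densities the uniform norm. By dominated convergence, the matrices defining $\mathcal P$ and the operators $M_v,B_\alpha,B_\sigma,B_\beta$ are continuous in $(\pi,f,\theta)$. The admissible triples thus form a closed set, which is compact by the Arzelà–Ascoli theorem. The operators are injective at each point of this set, so their smallest singular values are bounded away from zero. With $r_0=\kappa/2$, the envelope $D$ and $\mathbb EA^4$ are uniformly bounded. Hence $\sup_{\mathcal P}\Lambda<\infty$, and Theorem 6.1(b) gives the upper bound.

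For the lower bound, fix an admissible triple. Let $Y\sim N(\mu,1/2)$ be independent of $(U,X)$, with $\mu\in\{0,\Delta\}$ and $n\Delta^2=\log(1/(4\delta))$. Taking $C_{\mathcal P}\ge4$ ensures $\Delta\le1/2$. Since $\kappa\le1/K$, both models belong to $\mathcal P$, and in each of them $\tau=\mu$.

The Kullback–Leibler divergence between the two samples is $n\Delta^2$. By the Bretagnolle–Huber inequality, every estimator errs by at least $\Delta/2$ with probability at least $e^{-n\Delta^2}/4=\delta$ under one of the two models. For $\delta\le1/8$ we have $\Delta/2\ge\epsilon/4$. ∎

### Proof of Theorem 6.3

The proof that $\hat B_\beta$ and $\hat q$ are tame did not use Assumption 3.4. Write $B=B_\beta$ and $\hat y=\mathbb E_m[Y\rho(X)]$. On each block, with probability at least $7/8$,
$$\|\hat B-B\|+\|\hat y-B\beta\|+\|\hat q-q\|\le C/\sqrt m,$$
where now $C$ is a power of $\Lambda$, by Lemma A.1.

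On this event, comparing the ridge objective at $\hat\beta$ and at $\beta$ gives
$$\|\hat B\hat\beta-\hat y\|^2+\|\hat\beta\|^2/m\le C/m.$$
Hence $\|\hat\beta\|\le C$ and $\|B(\hat\beta-\beta)\|\le C/\sqrt m$. For every $h$,
$$\hat\tau-\tau=\langle\hat q-q,\hat\beta\rangle+\langle q-B^*h,\hat\beta-\beta\rangle+\langle h,B(\hat\beta-\beta)\rangle.$$
Therefore $|\hat\tau-\tau|\le C\{m^{-1/2}+\omega(m^{-1/2})\}$. Take the median as before, using $\omega(r\epsilon)\le r\,\omega(\epsilon)$ for $r\ge1$.

As $\epsilon\to0$, $\omega(\epsilon)$ decreases to the distance from $q$ to the range of $B^*$. By (7), the closure of this range is $\mathcal N^\perp$, and in finite dimension the range is closed. If $q=B^*h$, then $\omega(\epsilon)\le\epsilon\|h\|$. ∎

### Proof of Theorem 7.1

Put $\varphi_0=I[\hat\tau]$ and $I_S=I[\hat S]$. Both lie in $L^4$, because they are bounded linear images of the influence functions of sample means and V-statistics with finite fourth moments. Let $\mathcal S$ be the closure in $L^2(P)$ of the functions $\langle h,I_S\rangle$. Define $\varphi^*$ as the unique element of $\varphi_0+\mathcal S$ that is orthogonal to $\mathcal S$.

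**Step 1: Expansion of $\tilde\tau$.** Let $\Omega$ be the covariance operator of $(\varphi_0,I_S)$. Let $\bar W_j$ be $\sqrt m$ times the mean of $(\varphi_0,I_S)$ over batch $j$. Applying (3) with $\delta$ of order $1/N$, and a union bound,
$$\max_j\|W_j-\bar W_j\|=O_P(N/\sqrt m)+\sqrt m\,|\hat\tau-\tau|=O_P(n^{-1/8}).$$
The $\bar W_j$ are independent and centered, with covariance $\Omega$ and bounded fourth moments. Since $N^{-1/2}=O(n^{-1/8})$, it follows that $\|\hat\Omega-\Omega\|=O_P(n^{-1/8})$.

Put $\lambda=n^{-1/20}$ and $h_\lambda=(\Omega_{SS}+\lambda)^{-1}\Omega_{S\tau}$. Then $\|h_\lambda\|=O(1/\lambda)$, and
$$\hat h-h_\lambda=(\hat\Omega_{SS}+\lambda)^{-1}\{\hat\Omega_{S\tau}-\Omega_{S\tau}-(\hat\Omega_{SS}-\Omega_{SS})h_\lambda\}=O_P(\lambda^{-2}n^{-1/8})=o_P(1).$$
Since $\hat S=O_P(n^{-1/2})$ and $\hat S-\mathbb E_nI_S=O_P(1/n)$, we obtain
$$\tilde\tau-\tau=\mathbb E_n[\varphi_0-\langle h_\lambda,I_S\rangle]+o_P(n^{-1/2}).$$
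The vector $h_\lambda$ minimizes
$$\|\varphi_0-\langle h,I_S\rangle\|_2^2+\lambda\|h\|^2=V^*+\|\varphi_0-\langle h,I_S\rangle-\varphi^*\|_2^2+\lambda\|h\|^2,$$
and the minimum tends to $V^*$ as $\lambda\to0$. So $\varphi_0-\langle h_\lambda,I_S\rangle\to\varphi^*$ in $L^2$, which gives the expansion.

Next, $\hat V$ differs from $\|\Omega^{1/2}(1,-\hat h)\|^2$ by $O_P(\lambda^{-2}n^{-1/8})=o_P(1)$. Also $\|\Omega^{1/2}(1,-\hat h)\|=\|\varphi_0-\langle h_\lambda,I_S\rangle\|_2+o_P(1)$. Hence $\hat V\to V^*$ in probability.

**Step 2: Derivatives along submodels.** We show that along any submodel with score $g$,
$$\frac{d}{d\eta}\tau(P_\eta)\Big|_{\eta=0}=\mathbb E[\varphi_0g],\qquad g\perp\mathcal S.\tag{8}$$
The argument uses the uniformity of (4), much as Gassiat et al. (2018) use a uniform root-$n$ bound to rule out singular information.

Let $\hat T$ be $\hat\tau$ or $\langle h,\hat S\rangle$, with $\|h\|\le1$. Correspondingly, let $T(\eta)$ be $\tau(P_\eta)$ or $0$. Let $I$ be the influence function of $\hat T$ at $P$. Fix $r>0$, take $n=\lceil r^2/\eta^2\rceil$, and let $\eta\to0$.

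Under $P_\eta$, (4) gives $\sqrt n|\hat T-T(\eta)|\le C'$ with probability at least $3/4$, where $C'$ does not depend on $\eta$ or $r$. By (F2), $\sqrt n(\hat T-T(0)-\eta\mathbb E[Ig])\Rightarrow N(0,\mathbb EI^2)$. The difference of these two quantities is deterministic, so
$$\limsup_{\eta\to0}\sqrt n\,\big|T(\eta)-T(0)-\eta\mathbb E[Ig]\big|\le C''$$
with $C''$ independent of $r$. Divide by $\sqrt n|\eta|\to r$ and let $r\to\infty$. This proves (8).

By (8), the derivative of $\tau$ also equals $\mathbb E[\varphi^*g]$. Regularity now follows from (F2), and part (a) is proved.

**Step 3: A linear space of scores.** From now on, Assumption 7.1 is in force. The function
$$\zeta=\frac{\operatorname{sgn}\varepsilon-\mathbb E[\operatorname{sgn}\varepsilon\mid X,U]}{\mathbb E[|\varepsilon|\mid X,U]}$$
is bounded, with $\mathbb E[\zeta\mid X,U]=0$ and $\mathbb E[\zeta\varepsilon\mid X,U]=1$. Let $\mathcal K$ be the space of bounded functions $\chi(O,U)$ with $\mathbb E[\chi\mid x,u]=\mathbb E[\chi\varepsilon\mid x,u]=0$ for all $x,u$.

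A *direction* is a tuple $\mathsf d=(\dot\pi,(s_{v,u}),\dot\theta,\dot\beta)$ with $\sum_u\dot\pi_u=0$ and each $s_{v,u}\in L^2(\mathbb P_{v,u})$ centered. Put
$$\ell(\mathsf d)=\frac{\dot\pi_U}{\pi_U}+\sum_vs_{v,U}(Z_v)+\dot\theta_U^\top\nabla\log e_{\theta_U}(A\mid Z)+\dot\beta_U^\top\psi(X)\,\zeta.$$
The map $\ell$ is linear and bounded into $L^2$.

For bounded $s_{v,u}$ and $\chi\in\mathcal K$, we build a path. It has weights $\pi+\eta\dot\pi$, proxy laws $(1+\eta s_{v,u})\mathbb P_{v,u}$ and treatment parameters $\theta+\eta\dot\theta$. The outcome law changes as follows.

- Where $\|\psi(X)\|\le\epsilon_0/|\eta|$, multiply the conditional law of $Y$ by $1+\eta(\dot\beta_U^\top\psi(X)\zeta+\chi)$. The constant $\epsilon_0$ is chosen so that this factor lies in $[1/2,3/2]$ for small $\eta$.
- Elsewhere, shift $Y$ by $\eta\dot\beta_U^\top\psi(X)$.

In both regions the outcome coefficient becomes $\beta+\eta\dot\beta$.

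The second region has probability $o(\eta^2)$, because $\mathbb E\|\psi(X)\|^2<\infty$. On the first region, use $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1/2$, and dominated convergence. This shows that the outcome factor is DQM. The other factors are DQM by boundedness and Assumption 7.1(2). So the law of $(O,U)$ is DQM with score $\ell(\mathsf d)+\chi$.

Along the path, the operators defining $\Lambda$ and the numbers $t_u$ vary continuously. The moments stay bounded by Assumption 7.1(2,3), and $D$ remains an envelope with radius $r_0/2$. The path is therefore a submodel. By (F1), its score is $\mathbb E[\ell(\mathsf d)+\chi\mid O]$.

These scores form a linear space. Let $\mathcal T$ be its closure, and let $\varphi^\dagger$ be the projection of $\varphi_0$ onto $\mathcal T$. By (8), $\varphi^\dagger\perp\mathcal S$. It remains to show that $\varphi^\dagger\in\varphi_0+\mathcal S$. This gives $\varphi^*=\varphi^\dagger\in\mathcal T$, and (b) then follows from (F3).

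For a functional $J=\sum_u\pi_u\mathbb P_uF(\cdot\,;\theta_u,\beta_u)$, define
$$\dot J(\mathsf d)=\sum_u\mathbb P_u\Big[\Big(\dot\pi_u+\pi_u\sum_vs_{v,u}\Big)F+\pi_u\dot\theta_u^\top\nabla_\theta F+\pi_u\dot\beta_u^\top\nabla_\beta F\Big].$$
The ATE has this form, with $F=\beta_u^\top\psi(a_0,\cdot)$, and its derivative along the path above is $\dot\tau(\mathsf d)$. So (8) gives
$$\mathbb E[\varphi^\dagger\ell(\mathsf d)]=\dot\tau(\mathsf d),\qquad\mathbb E[\varphi^\dagger\chi]=0\quad(\chi\in\mathcal K).\tag{9}$$
By continuity, the first identity holds for all directions.

**Step 4: $\varphi^\dagger$ is affine in $Y$.** For any bounded $j(O,U)$, the function $j-\mathbb E[j\mid X,U]-\mathbb E[j\varepsilon\mid X,U]\,\zeta$ belongs to $\mathcal K$. Substituting it into (9) yields
$$\mathbb E\big[j\,\{\varphi^\dagger-\mathbb E[\varphi^\dagger\mid X,U]-\varepsilon\,\mathbb E[\varphi^\dagger\zeta\mid X,U]\}\big]=0.$$
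As $j$ is arbitrary, $\varphi^\dagger$ is almost surely affine in $Y$ given $(X,U)$.

For almost every $x$, take the first $u$ with $\tilde w_u(x)>0$. The function $\varphi^\dagger(x,\cdot)$ is affine almost everywhere under the class-$u$ outcome law. By Assumption 7.1(3), the same is true under every class. Thus $\varphi^\dagger=p_1(X)Y+p_0(X)$ for measurable functions $p_0,p_1$.

For $h=(h_1,h_2)$, put $f_h=\langle h_1,\rho(X)\rangle Y+\langle h_2,\rho(X)\rangle$. Suppose $g\in L^2(P)$ is orthogonal to every $f_h$. Since $\rho$ is separating, $\mathbb E[gY\mid X]=\mathbb E[g\mid X]=0$. Then $\mathbb E[g\varphi^\dagger1\{|p_0|+|p_1|\le r\}]=0$ for every $r$, and dominated convergence gives $g\perp\varphi^\dagger$. Hence
$$\inf_h\|f_h-\varphi^\dagger\|_2=0.\tag{10}$$

**Step 5: $\varphi^\dagger\in\varphi_0+\mathcal S$.** To each centered $g\in L^2(P)$ we assign a direction $\mathsf d(g)$. Put
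$$\dot\pi=\mathbb E[gI[\hat\pi]],\qquad\dot\theta=\mathbb E[gI[\hat\theta]],\qquad\dot\beta=\mathbb E[gI[\hat\beta]].$$
Here $\sum_u\dot\pi_u=0$, because $\sum_u\hat\pi_u=1$. By Assumption 7.1(1), the functional $f\mapsto\mathbb E[g\,I_{v,u}(f)]$ is bounded on $L^2(\mathbb P_{v,u})$. Let $s_{v,u}$ be its Riesz representer, which is centered because the functional vanishes on constants. The map $g\mapsto\mathsf d(g)$ is bounded, so $\|\ell(\mathsf d(g))\|_2\le C_0\|g\|_2$ for a finite constant $C_0$.

The mean $J_h=\mathbb Ef_h$ is a functional of the form considered in Step 3, with
$$F=\langle h_1,G_{\theta_u}\beta_u\rangle+\langle h_2,\bar G_{\theta_u}\rangle=\mathbb E[f_h\mid Z,U=u].$$
Comparing the four terms of $\ell$ with those of $\dot J_h$, and using $\mathbb E[f_h\zeta\mid X,U]=\langle h_1,\rho(X)\rangle$ for the last, gives
$$\dot J_h(\mathsf d)=\mathbb E[f_h\,\ell(\mathsf d)].\tag{11}$$

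Let $\hat J_h$ be the plug-in estimate of $J_h$, so that $\langle h,\hat S\rangle=\mathbb E_nf_h-\hat J_h$. By (5) and the definition of $s_{v,u}$,
$$\mathbb E\big[g\,I[\hat{\mathbb P}_uF]\big]=\sum_v\mathbb P_u[Fs_{v,u}].$$
Together with Lemma A.4 and the chain rule, this shows that
$$\mathbb E[g\varphi_0]=\dot\tau(\mathsf d(g)),\qquad\mathbb E[g\langle h,I_S\rangle]=\mathbb E[gf_h]-\dot J_h(\mathsf d(g)).$$
Substituting (9) and (11), we arrive at
$$\mathbb E\big[g\,(\varphi_0+\langle h,I_S\rangle-\varphi^\dagger)\big]=\mathbb E\big[(f_h-\varphi^\dagger)\,\{g-\ell(\mathsf d(g))\}\big].$$
Taking the supremum over centered $g$ with $\|g\|_2\le1$ gives
$$\|\varphi_0+\langle h,I_S\rangle-\varphi^\dagger\|_2\le(1+C_0)\,\|f_h-\varphi^\dagger\|_2.$$
By (10), the right side can be made arbitrarily small. Hence $\varphi^\dagger\in\varphi_0+\mathcal S$, which proves (b).

For a CATE value, replace $\hat\tau$ by $\hat\beta_u^\top\psi(x)$ and $\dot\tau(\mathsf d)$ by $\dot\beta_u^\top\psi(x)$ throughout. ∎
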